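# Particle-Number Phase Transitions in Alternating Diffusion for Proximal Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The zeroth-order proximal sampler of Takagi and Nitanda couples $N$ particles through a Gaussian mixture with inverse kernel-density weights. We determine what this interaction does in high dimension when the backward diffusion is simulated exactly. For smooth log-concave targets and small step size $h$, the answer depends on one parameter $\lambda$, which equals $hN^{2/d}$ for the standard Gaussian. There are three sharp thresholds, $e/8$, $1/(1+\log 2)$ and $1$, and they do not depend on the target. Below $e/8$, an iteration started from independent exact samples behaves like independent proximal steps of size $h/2$. Above $1$, it behaves like independent steps of size $h$. In between, it gathers the particles into exponentially fewer clusters, and the joint law fails to converge to the product target from every initialization. Between the first two thresholds, even the law of a single particle becomes asymptotically singular to a well-conditioned target when $h$ is not too small, and we compute its bias. Adding particles can therefore turn an exact sampler into an incorrect one.

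## 1 Introduction

The proximal sampler draws from a density proportional to $e^{-f}$ by alternately adding Gaussian noise and sampling the resulting posterior (Lee et al., 2021). It converges exponentially under a log-Sobolev inequality (Chen et al., 2022). Takagi and Nitanda (2026) implement its posterior step by a diffusion that only evaluates $f$. Their drift comes from a surrogate density built from all $N$ particles, in which points in crowded regions receive small weights.

They bound the score error due to finite $N$ by $O(1/N)$, with constants that involve density ratios and $\chi^2$-divergences. They also suggest that the weights protect against particle collapse, and they leave open the theory of the interaction and its behavior in high dimension.

We start from an observation that a score-error bound cannot detect. With an exact backward diffusion, the algorithm is unbiased at $N=1$, where it is the proximal sampler with step $h/2$. It is also unbiased at $N=\infty$, where the step is $h$. *How does the algorithm pass from one exact sampler to the other, and does it remain correct on the way?*

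### 1.1 Contributions

- We locate the sharp thresholds in Table 1. They are the same for all smooth log-concave targets.
- For $e/8<\lambda<1$, we show that the interaction clusters the particles. From any initialization, at least one of every two consecutive iterates has KL divergence $\Omega(Nd)$ from the product target.
- For $e/8<\lambda<\lambda_c:=1/(1+\log2)$, we give an explicit formula for the bias of one particle.
- For smaller, but possibly exponential, values of $N$, we prove a nonasymptotic multi-step guarantee that needs no assumption on the score error.

| Range | Move of one particle | Joint KL divergence |
|---|---|---|
| $\lambda<e/8\approx0.34$ | proximal step $h/2$ | $o(Nd)$ |
| $e/8<\lambda<\lambda_c\approx0.59$ | biased toward small $f$ | $\Omega(Nd)$ |
| $\lambda_c<\lambda<1$ | proximal step $h$ | $\Omega(Nd)$ |
| $\lambda>1$ | proximal step $h$ | $o(Nd)$ |

*Table 1: One iteration from independent exact samples. Section 4 gives the assumptions.*

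## 2 Preliminaries

### 2.1 Definitions

The target is a log-concave probability density $\nu=e^{-f}$ on $\mathbb R^d$, with entropy $\bar f=\int f\,d\nu$. We write $H_\nu(\mu)=\int\log(d\mu/d\nu)\,d\mu$. Let $\phi_a$ be the density of $\mathcal N(0,aI_d)$, and set
$$\nu_a=\nu*\phi_a=e^{-f_a},\qquad I(a)=a-1-\log a .$$

We use the concentration of information for log-concave densities (Fradelizi et al., 2016, Corollaries 4.4 and 4.5). For $0<\delta<1$,
$$\nu\big(\pm(f-\bar f)\ge\delta d\big)\le e^{-dI(1\pm\delta)},\qquad \bar f\le\inf f+d. \tag{1}$$

### 2.2 Proximal Sampling

Let $\nu(x|z)\propto\nu(x)\phi_h(x-z)$. A proximal step of size $h$ from $x$ draws $z\sim\mathcal N(x,hI_d)$ and then $x'\sim\nu(\cdot|z)$. It preserves $\nu$.

We also need the posterior given two noisy observations, and the density of the second observation given the first:
$$\nu(x|z,y)\propto\nu(x)\,\phi_{h/2}\Big(x-\frac{z+y}2\Big),$$
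$$p(y|z)=\int\nu(x|z)\phi_h(y-x)\,dx=\phi_{2h}(y-z)\,\frac{\nu_{h/2}((y+z)/2)}{\nu_h(z)}. \tag{2}$$

## 3 The Multi-particle Transition Kernel

Given $X=(x_1,\dots,x_N)$, Algorithm 1 of Takagi and Nitanda (2026) draws independent $y_i,z_i\sim\mathcal N(x_i,hI_d)$ and forms
$$S(y)=\sum_{l}\phi_h(y-x_l),\qquad g(x)=\sum_j\frac{\phi_h(x-y_j)}{S(y_j)}.$$
From each $z_i$ it then runs the backward diffusion of the surrogate density proportional to $g\nu$. It approximates this diffusion with $T$ time steps and $M$ samples per score.

To isolate the effect of $N$, **we take this diffusion to be exact**, which corresponds to $M=T=\infty$. It is a Doob transform of Brownian motion, so the new particles $x_i'$ are conditionally independent with densities proportional to $g(x)\nu(x|z_i)$. Equivalently, particle $i$ makes the following move, with $z=z_i$:
$$w_j=\frac{p(y_j|z)}{S(y_j)},\quad W=\sum_jw_j,\quad \mathbb P(J=j)=\frac{w_j}W,\quad x_i'\sim\nu(\cdot|z,y_J). \tag{3}$$

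If $N=1$, then $J=i$. Since $(y_i+z_i)/2\sim\mathcal N(x_i,\frac h2I_d)$, the move is an exact proximal step of size $h/2$. For every $N$ we have $\mathbb E[g(x)|X]=1$, and replacing $g$ by $1$ gives an exact step of size $h$.

Let $\mu_k$ be the joint law after $k$ iterations. Define
$$\mathcal H_k=\frac{H_{\nu^{\otimes N}}(\mu_k)}{Nd},\qquad \lambda_d=2\pi e\,h\,\big(Ne^{-\bar f}\big)^{2/d}.$$
In the regime studied below, $\lambda_d^{d/2}$ is, to exponential order, the expected number of independent target samples in a typical ball of radius $\sqrt{hd}$.

## 4 Theoretical Analysis

All proofs are in Appendix A. The first result holds for every log-concave target and every step size.

**Proposition 1 (Few particles).** *Let $\mu_0=\rho_0^{\otimes N}$ with $\rho_0\le\Lambda\nu$. Let $\rho_k$ be the law after $k$ exact proximal steps of size $h/2$ from $\rho_0$. Then*
$$\mathrm{TV}(\mu_k,\rho_k^{\otimes N})\le3kN(N-1)\,\Lambda^2\|\nu\|_\infty(32\pi h)^{d/2}.$$

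For the standard Gaussian, $\|\nu\|_\infty(32\pi h)^{d/2}=(16h)^{d/2}$. For small $h$, exponentially many particles can thus run for exponentially many iterations while behaving as independent half-step chains.

The sharp results concern sequences of problems with $d\to\infty$.

**Assumption 1.** The potential is $C^2$ with $0\preceq\nabla^2f\preceq LI_d$. Moreover $Lh\to0$ and $\lambda_d\to\lambda\in(0,\infty)$.

**Theorem 1 (Correct regimes).** *Suppose that Assumption 1 holds and $\mu_0=\nu^{\otimes N}$.*

1. *If $\lambda<e/8$, the law of $(x_1,x_1')$ is within $o(1)$ in total variation of a stationary proximal step of size $h/2$, and $\mathcal H_1\to0$.*
2. *If $\lambda>\lambda_c$, the law of $(x_1,x_1')$ is within $o(1)$ in total variation of a stationary proximal step of size $h$.*
3. *If $\lambda>1$, then also $\mathcal H_1\to0$.*

Now let $e/8<\lambda<1$. The function $(s-1)e^{s-1}/(2s^2)$ increases on $(1,\infty)$ and equals $e/8$ at $s=2$. Let $\tilde s>2$ be the point where it equals $\lambda$, and put
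$$s_*=\min\{\tilde s,1/\lambda\},\qquad t_*=\max\Big\{2,\frac{e^{s_*-1}}{\lambda s_*}\Big\},\qquad
\Gamma=\begin{cases}\frac12\log\frac{4t_*}{t_*+2},&\lambda<\lambda_c,\\[2pt] \frac12\big(\frac1\lambda-1\big),&\lambda\ge\lambda_c.\end{cases}$$
Then $s_*>1$ and $\Gamma>0$. Also, $t_*>2$ exactly when $\lambda<\lambda_c$.

**Theorem 2 (Clustering).** *Suppose that Assumption 1 holds with $e/8<\lambda<1$, and let $\mu_0$ be any law with $\mathcal H_0\to0$. Fix $\eta>0$. With probability tending to one, at least $(1-\eta)N$ of the new particles lie in a random set that*

- *has $\nu$-measure at most $e^{-d(\Gamma-\eta)}$, and*
- *is covered by at most $Ne^{-d(I(s_*)/2-\eta)}$ balls of squared radius $\big(\frac{t_*+2}4+\eta\big)hd$.*

*Moreover, $\liminf\mathcal H_1\ge\Gamma$.*

Theorem 2 allows dependent inputs, so it applies at any iteration.

**Corollary 1 (Failure from every initialization).** *For each compact $\mathcal K\subset(e/8,1)$ there is $c>0$ with the following property. If $0\preceq\nabla^2f\preceq LI_d$, $d\ge1/c$, $Lh\le c$ and $\lambda_d\in\mathcal K$, then*
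$$\max\{\mathcal H_k,\mathcal H_{k+1}\}\ge c\qquad\text{for every }\mu_0\text{ and every }k\ge0 .$$
*In particular, every invariant law has KL divergence at least $cNd$ from $\nu^{\otimes N}$.*

By Theorem 1, no larger open interval has this property. In the lower part of the interval, the error is visible in a single particle. Let $\mathcal F=\int\|\nabla f\|^2d\nu$.

**Theorem 3 (One-particle bias).** *Suppose that Assumption 1 holds with $e/8<\lambda<\lambda_c$, and that $\mu_0=\nu^{\otimes N}$. Suppose also that $\nabla^2f\succeq c_0LI_d$ for a fixed $c_0>0$, and that $Lh\sqrt d\to\infty$. Then*
$$\frac{\bar f-f(x_1')}{h\mathcal F}\longrightarrow\beta:=\Big(\frac{t_*}2-1\Big)\Big(s_*-\frac14\Big)>0\qquad\text{in probability}.$$
*Consequently, $\mathrm{TV}(\mathrm{law}(x_1'),\nu)\to1$.*

**Example.** Take $\nu=\mathcal N(0,I_d)$ and $d^{-1/2}\ll h\ll1$. Perform one iteration from independent exact samples. With $N\approx(0.3/h)^{d/2}$ or $N\approx(0.6/h)^{d/2}$, each particle still has law $\nu$ up to $o(1)$ in total variation. With $N\approx(0.5/h)^{d/2}$, we have $(s_*,t_*)=(2,e)$ and
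$$\|x_1'\|^2/d=1-\big(\tfrac74(e-2)+o_{\mathbb P}(1)\big)h .$$
The particle has left the thin shell that carries the target.

## 5 Connections to Other Sampling Methods

The weights $1/S(y_j)$ are the deterministic-mixture weights of multiple importance sampling (Veach and Guibas, 1995; Owen and Zhou, 2000). Chatterjee and Diaconis (2018) identify the sample size at which importance sampling becomes consistent, and parts 2 and 3 of Theorem 1 adapt their truncation argument. Consistency does not decide whether (3) samples correctly, however. For $\lambda<e/8$, the estimate $W$ of the number $1$ is exponentially small, yet the move is correct.

The closest analysis is that of Biroli and Mézard (2024). They relate high-dimensional kernel density estimates to the random energy model of Derrida (1981), and find a freezing transition for independent data at an independent test point. In (3), such an estimate appears in the denominator of a second random sum, whose terms are generated by the same particles. We must also handle dependent data and the particle's own term $w_i$, which produces the threshold $e/8$.

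Our proof of Theorem 3 uses the fractional-moment and change-of-measure method familiar from random energy models, with one exponent for each sum. The auxiliary posterior draw in the proof of Theorem 2 follows the idea of the likelihood encoder (Song et al., 2016).

Our results are compatible with the $O(1/N)$ bound of Takagi and Nitanda (2026), whose constants can grow with $d$. They do affect the interpretation of that paper's ablation: setting $N=1$ removes the interaction and also halves the step relative to $N=\infty$. Setting $g\equiv1$ would remove the interaction while keeping step $h$.

## 6 Conclusion

In high dimension, the interacting sampler passes between two correct regimes through a window in which it clusters its particles. The endpoints of this window differ by a factor $(8/e)^{d/2}$ in $N$. In part of the window, each particle is also biased.

Our analysis assumes an exact backward diffusion. It does not cover finite $M$ and $T$, the critical values of $\lambda$ for each transition, or the one-particle marginals of invariant laws. Outside the window, our only multi-step guarantee is Proposition 1.

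## A Proofs and Technical Details

### A.1 Conventions and Basic Estimates

Rescale space so that $h=1$, and write $\epsilon$ for the rescaled smoothness constant $Lh$. Put $\phi=\phi_1$, $p=p(\cdot|z)$ and $n=Ne^{-\bar f}=(\lambda_d/2\pi e)^{d/2}$. The letters $\zeta,\zeta'$ denote independent standard Gaussian vectors. Under Assumption 1 we have $N\to\infty$, because $\bar f\ge\min f\ge\frac d2\log(2\pi/\epsilon)$.

"Whp" means with probability tending to one. We write $A\lesssim B$ if $A\le e^{\delta d}B$ whp for every fixed $\delta>0$. By Markov's inequality, a nonnegative variable is $\lesssim$ any of its conditional expectations. A ball of squared radius $rd$ has volume $(2\pi er)^{d/2}e^{o(d)}$, and $\|\zeta\|^2/d$ has large-deviation rate function $I/2$ at speed $d$.

A $c$-strongly log-concave density $\rho\propto e^{-V}$ has Poincaré constant at most $1/c$, and its 1-Lipschitz functions are sub-Gaussian with variance proxy $1/c$. For $\rho'\propto e^{-V'}$, it also satisfies
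$$\frac c2\mathcal W_2^2(\rho',\rho)\le H_\rho(\rho')\le\frac1{2c}\mathbb E_{\rho'}\|\nabla V-\nabla V'\|^2 \tag{4}$$
(Bakry et al., 2014). For arbitrary laws and any event $\mathcal A$, data processing gives
$$\rho'(\mathcal A)\log\frac1{\rho(\mathcal A)}\le H_\rho(\rho')+\log2. \tag{5}$$

Call $z$ *regular* if $f(z)=\bar f+o(d)$, with a deterministic rate that may be enlarged finitely many times. By (1), a regular point satisfies $\|\nabla f(z)\|^2\le2\epsilon(f(z)-\min f)\le4\epsilon d$. Hence all points within $O(\sqrt d)$ of a regular point are regular.

**Lemma 1 (Local estimates).** *Let $z$ be regular and $b=\nabla f(z)$. Uniformly in $u\in\mathbb R^d$ and bounded $a\ge0$,*
$$0\preceq\nabla^2f_a\preceq\epsilon I_d,\qquad\|\nabla f_a(z+u)-b\|\le C\epsilon(\sqrt d+\|u\|),$$
$$|f_a(z+u)-\bar f|+\Big|\log\frac{p(z+u)}{\phi_2(u)}\Big|\le o(1)(d+\|u\|^2).$$
*If $\|y-z\|=O(\sqrt d)$, then $\nu(\cdot|z,y)$ is within $O(\epsilon\sqrt d)$ in $\mathcal W_2$ of $\mathcal N(\frac{z+y-b}2,\frac12I_d)$.*

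*Proof.* Convexity of $f_a$ is Prékopa's theorem. Under the density proportional to $\nu(x)\phi_a(y-x)$,
$$\nabla f_a(y)=\mathbb E\nabla f(x),\qquad\nabla^2f_a(y)=\mathbb E\nabla^2f(x)-\mathrm{Cov}(\nabla f(x)).$$
This density is $1/a$-strongly log-concave, and its mode is within $a\|\nabla f(y)\|$ of $y$. Thus $\mathbb E\|x-y\|\le\sqrt{ad}+a\|\nabla f(y)\|$, which gives the derivative bounds.

Convexity and Jensen's inequality give $-\frac a2\|\nabla f\|^2\le f_a-f\le\frac a2\epsilon d$. Taylor's formula and (2) then give the second display. The last claim follows from (4), on replacing $f$ by its linearization at $z$. ∎

**Lemma 2 (Importance sums).** *Condition on $X$, the index $i$ and $z=z_i$.*

1. *For $\chi\ge0$, we have $\mathbb E\sum_jw_j\chi(y_j)=\int p\chi$.*
2. *If $D(w):=\int\min\{S,p/w\}\ge2$, then $\mathbb P(W<w)\le4/D(w)$.*
3. *For any density $r$ and $\delta>0$, we have $\mathbb E\big|\sum_j\frac{r(y_j)}{S(y_j)}-1\big|\le\sqrt\delta+2\int_{\{r>\delta S\}}r$.*

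*Proof.* The $y_j$ are independent and their densities sum to $S$. So $\sum_j\chi(y_j)$ has mean $\int\chi S$ and variance at most $\int\chi^2S$. This gives part 1. For part 2, apply Chebyshev's inequality to $\sum_j\min\{1,w_j/w\}$, which has mean $D(w)$ and variance at most $D(w)$. For part 3, use the variance bound on $\{r\le\delta S\}$ and the mean on its complement. ∎

Finally, for every log-concave target, $p$ is $\frac12$-strongly log-concave, being the convolution of $\nu(\cdot|z)$ with $\phi$. If $\bar y$ is its mean, sub-Gaussianity gives $\int p(y)e^{\|y-\bar y\|^2/8}dy\le2^{d/2}$. Cauchy–Schwarz and a direct computation now give
$$\int\sqrt p\le(16\pi)^{d/4},\qquad\sqrt\phi=(8\pi)^{d/4}\phi_2. \tag{6}$$

### A.2 Proof of Proposition 1

Couple the system with independent half-step chains by using the same noises, and the same posterior draw whenever $J=i$. The two systems agree until some particle selects another particle's index. It therefore suffices to bound $\mathbb P(J\ne1)$ for particle 1 under independent inputs of law $\rho_k\le\Lambda\nu$.

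Let $S_-(y)=\sum_{l\ge2}\phi(y-x_l)$ and $\tilde w_j=p(y_j)/\phi(y_j-x_j)\ge w_j$. By subadditivity of the square root and (6),
$$\mathbb P\big(S_-(y_1)>\phi(y_1-x_1)\big)\le\sum_{l\ge2}\mathbb E\sqrt{\frac{\phi(y_1-x_l)}{\phi(y_1-x_1)}}\le(N-1)\Lambda\|\nu\|_\infty(8\pi)^{d/2}.$$
Off this event, $w_j/W\le\sqrt{w_j/w_1}\le\sqrt{2\tilde w_j/\tilde w_1}$. For $j\ge2$, (6) gives
$$\mathbb E\big[\sqrt{\tilde w_j}\,\big|\,x_1,y_1,z\big]\le\Lambda\|\nu\|_\infty(128\pi^2)^{d/4}.$$
When $x_1\sim\nu$, the conditional density of $y_1$ given $z$ is $p$. Hence $\mathbb E\tilde w_1^{-1/2}\le\Lambda(2\pi)^{-d/4}(16\pi)^{d/4}$. Together these bounds yield
$$\mathbb P(J\ne1)\le3(N-1)\Lambda^2\|\nu\|_\infty(32\pi)^{d/2}.$$
Sum over the particles and iterations. ∎

### A.3 Proof of Theorem 1

Take $i=1$. By (1), $z$ is regular whp.

**One particle, $\lambda<e/8$.** We have $S_-(y_1)\lesssim N\nu_1(y_1)\lesssim n$, whereas $\phi(y_1-x_1)=(2\pi e)^{-d/2}e^{o(d)}$ whp. Also $p(y_1)=(4\pi e)^{-d/2}e^{o(d)}$ whp. Thus $w_1\gtrsim2^{-d/2}$. By (6) and Lemma 1,
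$$\sum_{j\ge2}\sqrt{w_j}\lesssim N(8\pi)^{d/4}\int\nu_2\sqrt p\lesssim n(128\pi^2)^{d/4}.$$
Therefore $\sum_{j\ge2}w_j/W\lesssim n(16\pi)^{d/2}=(8\lambda_d/e)^{d/2}$, and $\mathbb P(J\neq1)\to0$.

**One particle, $\lambda>\lambda_c$.** Let $y$ be regular and independent of $x_2,\dots,x_N$. For $a>1/\lambda$, the number of these particles within $\sqrt{ad}$ of $y$ is binomial with mean $(\lambda a)^{d/2}e^{o(d)}\to\infty$. Hence
$$S(y)\gtrsim(2\pi e^{1/\lambda})^{-d/2}. \tag{7}$$
A fresh draw $y\sim p$ thus satisfies $p(y)/S(y)\lesssim e^{-d(1+\log2-1/\lambda)/2}$. Lemma 2(3) gives $\mathbb E|W-1|\to0$. Part 2 follows, because $\int|g/W-g|\,d\nu(\cdot|z)=|1-W|$ and $\mathbb E[g|X,z]=1$.

**A moment bound.** By (1), $\mathbb ES(y_1)\le1+N\|\nu\|_\infty\le e^{O(d)}$. By (6), $\mathbb Ep(y_1)^{-1/2}\le e^{O(d)}$. Since $W\ge w_1$, Cauchy–Schwarz gives $\mathbb EW^{-1/4}\le e^{O(d)}$.

Let $\chi(y)=e^{\|y-z\|^2/8}+p(y)^{-1/2}$. Then $\mathbb E\int p\chi=\mathbb E\chi(y_1)\le e^{O(d)}$. Jensen's inequality, Cauchy–Schwarz and Lemma 2(1) give
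$$\mathbb E\chi(y_J)^{1/8}\le\Big(\mathbb E\int p\chi\Big)^{1/8}\big(\mathbb EW^{-1/4}\big)^{1/2}\le e^{O(d)}.$$
Consequently
$$\mathbb E\|y_J-z\|^4+\mathbb E\log_+^2\frac1{p(y_J)}=O(d^2). \tag{8}$$

**Joint law.** Conditionally on all $x_i,y_i,z_i$, the output law is a product. We compare it with $\prod_i\nu(\cdot|z_i,y_i)$ or with $\prod_i\nu(\cdot|z_i)$. Both average to $\nu^{\otimes N}$. By convexity of KL, it suffices to show that the expected KL divergence of one factor is $o(d)$.

For $\lambda<e/8$, use the first comparison. By convexity and (4), the expected divergence is at most $\frac14\mathbb E\|y_J-y_1\|^2$. This is $o(d)$ by (8) and $\mathbb P(J\ne1)\to0$.

For $\lambda>1$, use the second, where the density ratio is $\ell=g/W$. Apply Lemma 2(3) with $r=\phi(\cdot-x)$ and $x\sim\nu(\cdot|z)$. By (7), a draw $y\sim r$ satisfies $r(y)/S(y)\lesssim e^{-d(1-1/\lambda)/2}$. Hence $\mathbb E\int|g-1|\,d\nu(\cdot|z)\to0$, and so
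$$\mathbb P(\ell(x_1')>2)\le2\,\mathbb E\int|\ell-1|\,d\nu(\cdot|z)\to0.$$
Now $\ell$ is the mixture of the functions $\phi(\cdot-y_j)/p(y_j)\le1/p(y_j)$ with weights $w_j/W$. Convexity of $u\log_+^2u$ and (8) give $\mathbb E\log_+^2\ell(x_1')=O(d^2)$. By Cauchy–Schwarz, $\mathbb E\log\ell(x_1')=o(d)$. ∎

### A.4 Proof of Theorem 2 and Corollary 1

**Lemma 3 (Variational problem).** *Let $e/8<\lambda<1$. Consider maximizing*
$$V(s,t)=\min\{0,\log(\lambda s)\}-I(t/2)\quad\text{subject to}\quad I(s)\le\log(\lambda t).$$
*The point $(s_*,t_*)$ is a maximizer, and every maximizer has $t=t_*$ and $s\ge s_*$. The maximum $V_*$ exceeds $-\log2$. Moreover, $s_*<1+t_*$ and $\lambda(1+s_*+t_*)>2$.*

*Proof.* The point $(s_*,t_*)$ is feasible by definition. If $\lambda\ge\lambda_c$, it equals $(1/\lambda,2)$. Then $V\le0$, with equality exactly when $t=2$ and $s\ge1/\lambda$.

If $\lambda<\lambda_c$, the constraint is tight at $(s_*,t_*)$. Put $v_*=t_*/2>1$ and $\theta=(s_*-1)(v_*-1)$. The inequality $s_*\le\tilde s$ is equivalent to $\theta\le1$, and either $\theta=1$ or $\lambda s_*=1$. On the feasible set,
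$$V(s,t)\le\theta\log(\lambda s)-I(t/2)+(v_*-1)\big(\log(\lambda t)-I(s)\big),$$
with equality at $(s_*,t_*)$. The right side is strictly concave and its gradient vanishes at that point. So the maximizer is unique.

Since $\lambda>e/8$, the point $(2,4)$ is feasible and $V(2,4)>-\log2$. Next, $s_*<8/e<1+t_*$. Finally, $\lambda t_*\ge1$ by feasibility, and $\lambda(1+s_*)>1$ because either $\lambda s_*=1$ or $s_*>2$. ∎

From now on in this subsection, $\mathcal H_0\to0$, the index $i$ is uniform and independent of $X$, and $z=z_i$. The next lemma replaces independence of the particles.

**Lemma 4 (Pair sums).** *The point $x_i$ is regular whp. For any deterministic sequence of integrable kernels $\kappa\ge0$,*
$$\sum_{j\ne i}\kappa(x_j-x_i)\lesssim n\int\kappa.$$

*Proof.* By the chain rule, the conditional law of $x_i$ given $i$ and $x_1,\dots,x_{i-1}$ has expected KL divergence $o(d)$ from $\nu$. By (5), $x_i$ whp avoids any set that is determined by these variables and has $\nu$-measure at most $e^{-cd}$, for fixed $c>0$. With (1), this proves regularity.

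By Markov's inequality, the set
$$\Big\{x:\ f(x)\ge\bar f-\delta d,\ \ \sum_{j<i}\kappa(x_j-x)>e^{2\delta d}n\int\kappa\Big\}$$
has $\nu$-measure at most $e^{-\delta d}$. This bounds the sum over $j<i$. Reverse the order of the particles to bound the sum over $j>i$. ∎

**Step 1: $W\gtrsim e^{dV_*/2}$.** Set $t=t_*$, and take $s\in(1,s_*)$ close to $s_*$. Then $\lambda s<1$ and $I(s)<\log(\lambda t)$. By Lemma 3, $\sigma=(1+s+t)/2$ satisfies $\sigma>s$ and $\lambda\sigma>1$. Write $S_a=\sum_l\phi_a(\cdot-x_l)$.

We bound $D(w)$ from below using auxiliary variables. Let $u=z+\sqrt{\sigma-1}\,\zeta$. Then draw an index and a point $(l,y)$ with conditional density
$$\phi_s(y-x_l)\,\phi_{\sigma-s}(u-y)/S_\sigma(u).$$
Given $X$, the density of $u$ is $S_\sigma/N$. It follows that, given $X$, the index $l$ is uniform and $y\sim\mathcal N(x_l,sI_d)$. We establish four facts.

(a) *$S_\sigma(u)\gtrsim n$.* Whp $u$ lies in $\{f\le\bar f+\delta d/2\}$, a set of volume at most $e^{\bar f+\delta d/2}$. The part of this set where $S_\sigma<ne^{-\delta d}$ has probability at most $e^{-\delta d/2}$.

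(b) *$S(y)\gtrsim(2\pi e^s)^{-d/2}$ and $S_s(y)\lesssim(2\pi es)^{-d/2}$.* The term with index $l$ has the stated order in each sum. The other terms of $S_s(y)$ have conditional mean $\sum_{j\ne l}\phi_{2s}(x_j-x_l)$. This is $\lesssim n$ by Lemma 4, which suffices because $\lambda s<1$.

(c) *$l\ne i$ whp.* By (a), the conditional probability of $l=i$ is $\phi_\sigma(u-x_i)/S_\sigma(u)\lesssim(\lambda\sigma)^{-d/2}$.

(d) *$\|y-z\|^2/d\to t$ in probability.* Restrict to the event $S_\sigma(u)\ge ne^{-\delta d}$ and integrate out $u$. Since $(\sigma-1)+(\sigma-s)=t$, the resulting sub-density of $(l,y)$ given $(X,i,z)$ is at most
$$e^{\delta d}n^{-1}\phi_s(y-x_l)\,\phi_t(y-z). \tag{9}$$
Fix $\eta>0$. Integrate (9) over $\big|\|y-z\|^2/d-t\big|>\eta$, average over $z$, and sum over $l\ne i$. The result has the form $e^{\delta d}n^{-1}\sum_{l\ne i}\kappa(x_l-x_i)$, where
$$\int\kappa=\mathbb P\big(\big|t\|\zeta\|^2/d-t\big|>\eta\big)\le2e^{-c_\eta d}.$$
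Take $\delta<c_\eta$. Lemma 4, (a) and (c) then prove (d).

Now fix a small $\delta>0$. Let $\mathcal G$ be the set of $y$ that satisfy both bounds in (b) within a factor $e^{\delta d}$, and also $\big|\|y-z\|^2/d-t\big|\le\delta$. Whp over $(X,i,z)$, the event $\{y\in\mathcal G,\ S_\sigma(u)\ge ne^{-\delta d}\}$ has conditional probability at least $1/2$. Summing (9) over $l$ therefore gives
$$\mathrm{vol}(\mathcal G)\ge e^{-C\delta d}(2\pi e\lambda st)^{d/2}.$$
On $\mathcal G$, Lemma 1 gives $p\ge e^{-C\delta d}(4\pi e^{t/2})^{-d/2}$. Hence, whp,
$$D(w)\ge e^{-C'\delta d}\min\big\{e^{d(\log(\lambda t)-I(s))/2},\ e^{dV(s,t)/2}/w\big\}.$$
As $\delta$ is arbitrarily small, Lemma 2(2) yields $W\gtrsim e^{dV(s,t)/2}$. Let $s\uparrow s_*$.

**Step 2: the selected point.** Put $s_j=\|y_j-x_j\|^2/d$ and $t_j=\|y_j-z\|^2/d$. For $F\ge0$, taking the expectation given $(X,i)$ and applying Lemma 4 gives
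$$\sum_{j\ne i}F(y_j-x_j,\,y_j-z)\lesssim n\iint\phi(\xi)F(\xi,u)\,d\xi\,du. \tag{10}$$
For a bounded rectangle $\mathcal R$, let $\mathcal J=\{j\ne i:(s_j,t_j)\in\mathcal R\}$. Then
$$|\mathcal J|\lesssim e^{\frac d2\sup_{\mathcal R}(\log(\lambda t)-I(s))},\qquad\sum_{j\in\mathcal J}w_j\lesssim e^{\frac d2\sup_{\mathcal R}V}. \tag{11}$$
The first bound is (10) with $F$ an indicator. For the second, we have $w_j\le e^{o(d)}\phi_2(y_j-z)/\phi(y_j-x_j)$, so (10) gives the exponent $\log(\lambda s)-I(t/2)$. Lemma 2(1) separately gives the exponent $-I(t/2)$. Take the smaller of the two.

Let $R$ be a large constant. By Lemmas 1 and 2(1), the indices with $t_j>R$ have total weight $\lesssim e^{-dI(R/2)/2}$. By (10), whp no $j\ne i$ has $t_j\le R<s_j$. Also $w_i\le p(y_i)/\phi(y_i-x_i)\lesssim2^{-d/2}$. By Step 1 and $V_*>-\log2$, these contributions are negligible relative to $W$.

Fix $\delta>0$, and consider the compact set of $(s,t)\in[0,R]^2$ with $|t-t_*|\ge\delta$ or $s\le s_*-\delta$. By Lemma 3, each of its points is infeasible or has $V<V_*$. So finitely many rectangles cover it such that, on each one, the first supremum in (11) is negative or the second is below $V_*$. We conclude that
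$$|t_J-t_*|<\delta\quad\text{and}\quad s_J>s_*-\delta\qquad\text{whp}. \tag{12}$$

**Step 3: the clusters.** Take $\delta<s_*-1$ and set $r=(t_*+2)/4+\delta$. By (12) and Lemma 1, whp $x_i'$ is regular and $\|x_i'-y_J\|^2\le rd$.

Use as centers the points $y_j$ with $s_j>s_*-\delta$. Whp there are at most $K=Ne^{-d(I(s_*-\delta)/2-\delta)}$ of them. Let $\mathcal C$ be the union of the balls of squared radius $rd$ around them, intersected with $\{f\ge\bar f-\delta d\}$. Since $i$ is uniform, Markov's inequality shows that whp $\mathcal C$ contains at least $(1-\delta)N$ new particles. Moreover,
$$\nu(\mathcal C)\le Ke^{-\bar f+\delta d}(2\pi er)^{d/2}\le e^{-d(\Gamma-O(\delta))}.$$
Here we used $2\Gamma=I(s_*)-\log(\lambda(t_*+2)/4)$, which holds in both cases of the definition of $\Gamma$. Taking $\delta$ small proves the first assertion of Theorem 2.

**Step 4: entropy.** Let $\mathcal A$ be the event that some family of at most $K$ balls of squared radius $rd$ covers at least $(1-\delta)N$ particles lying in $\{f\ge\bar f-\delta d\}$. Step 3 gives $\mu_1(\mathcal A)\to1$. We bound $\nu^{\otimes N}(\mathcal A)$ by a union bound.

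Assign each covered particle to one ball, and choose a representative from each nonempty class. There are at most $4^N$ choices for the covered indices and the representatives. Round the offset from each representative to its center to a $\delta\sqrt d$-net of the ball of radius $\sqrt{rd}$. This gives at most $e^{C_\delta Kd}$ further choices.

Condition on the positions of the representatives. Each other particle independently lands in the enlarged balls and in $\{f\ge\bar f-\delta d\}$ with probability at most $e^{-d(\Gamma-O(\delta))}$. For small $\delta$ we have $K=o(N)$, so
$$\nu^{\otimes N}(\mathcal A)\le4^Ne^{C_\delta Kd}e^{-d(\Gamma-O(\delta))((1-\delta)N-K)}\le e^{-Nd(\Gamma-O(\delta))}.$$
Apply (5) and let $\delta\to0$. This proves Theorem 2. ∎

**Proof of Corollary 1.** Otherwise there are counterexamples along a sequence $c\to0$. Pass to a subsequence on which $\lambda_d$ converges in $\mathcal K$. Then $\mathcal H_k\to0$ and $\mathcal H_{k+1}\to0$. This contradicts Theorem 2 applied with initial law $\mu_k$. ∎

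### A.5 Proof of Theorem 3

The bias has order $\epsilon d$, so we need $\log W$ to accuracy $o(\epsilon d)$. We obtain this from a variational problem at finite $d$.

Choose $\omega$ with $\sqrt d\ll\omega\ll\epsilon d$. Take $i=1$. Until Step 5, condition on $(x_1,z)$ with $z$ regular and $\|z-x_1\|^2=d+o(d)$, and put $b=\nabla f(z)$. The pairs $(x_j,y_j)$, $j\ge2$, are independent with density $P(x,y)=\nu(x)\vartheta$, where $\vartheta=\phi(y-x)$.

**Step 1: two exponents.** For $s>1$ and $0<m<1$ with $\gamma:=1/s+m-1\ge0$, define
$$U(y)=\Big(Ne^{-\omega}\int\nu(x)\phi(y-x)^{1/s}dx\Big)^s,\qquad\Psi(s,m)=\frac1m\log\int U^{1-m}p^m .$$
Put $v=1/m$ and $q=s(v-1)$, so that $\gamma\ge0$ becomes $q\le v$. Lemma 1 and Gaussian integration give, locally uniformly,
$$\frac2d\Psi\to\psi(q,v)=q\log\frac{\lambda q}{e(v-1)}+(v-1)\log2+v\log v .$$
The function $\psi$ is strictly convex. At $v_*=t_*/2$ and $q_*=s_*(v_*-1)$,
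$$\partial_q\psi=-\partial_v\psi=\log(\lambda s_*)\le0.$$
By the proof of Lemma 3, these derivatives vanish unless $q_*=v_*$. So $(q_*,v_*)$ is the unique minimizer of $\psi$ on $\{q\le v\}$. Substitution gives $\psi(q_*,v_*)=V_*$.

Now fix $(s,m)$ to minimize $\Psi$ over a small closed neighborhood of this point, subject to $\gamma\ge0$. Then $(q,v)\to(q_*,v_*)$, so $\gamma\ge0$ is eventually the only constraint that can be active. Define a probability density $Q$ by
$$\frac QP=Ne^{-\omega}\Big(\frac{p(y)}{e^{\Psi}\vartheta}\Big)^m\Big(\frac\vartheta{U(y)}\Big)^\gamma. \tag{13}$$
Its $y$-marginal is $e^{-m\Psi}U^{1-m}p^m$, and its conditional density of $x$ is proportional to $\nu(x)\phi_s(y-x)$. With $A=\mathbb E_Q\log(U/\vartheta)$, differentiation gives
$$\partial_s\Psi=\frac{1-m}{ms}A,\qquad\partial_m\Psi=\frac1m\Big(\mathbb E_Q\log\frac pU-\Psi\Big).$$
Decreasing $s$ is always feasible, and increasing it is feasible if $\gamma>0$. Moving along a curve of constant $\gamma$, on which $ds/dm=s^2$, is feasible in both directions. Minimality therefore implies
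$$A\le0,\qquad\gamma A=0,\qquad\mathbb E_Q\log(p/\vartheta)=\Psi. \tag{14}$$

Up to a constant, $-\log Q$ equals
$$\frac m4\|y-z\|^2+\frac{\|x-y\|^2}{2s}+mf_{1/2}\Big(\frac{y+z}2\Big)-s\gamma f_s(y)+f(x).$$
By Lemma 1, this is $c$-strongly convex for a constant $c>0$. Replace the last three potentials by linear functions of slope $b$ and apply (4). It follows that $Q$ is within $O(\epsilon\sqrt d)$ in $\mathcal W_2$ of the law of
$$y=z-(1+2q)b+\sqrt{2v}\,\zeta,\qquad x=y-sb+\sqrt s\,\zeta'. \tag{15}$$
Hence the gradients of $\log p$, $\log U$ and $\log\vartheta$ have mean square $O(d)$ under $Q$. By the Poincaré inequality, these three functions have variance $O(d)$.

**Step 2: $W\ge e^{\Psi-O(\omega)}$ whp.** Let $\mathcal A$ be the set of $(x,y)$ such that
$$|\log(p/\vartheta)-\Psi|\le\omega/4,\qquad|\log(U/\vartheta)-A|\le\omega/4,\qquad\phi(y-x_1)\le\vartheta.$$
Then $Q(\mathcal A)\to1$. The first two conditions follow from (14) and the variance bounds. The third follows from (15) and $s_*<1+t_*$. By (13) and (14), $NP(\mathcal A)\ge e^{\omega/2}Q(\mathcal A)\to\infty$. So whp the number of $j\ge2$ with $(x_j,y_j)\in\mathcal A$ is at least half its mean.

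Subadditivity of $u^{1/s}$ gives, for every fixed $y$,
$$\mathbb ES_-(y)^{1/s}\le e^\omega U(y)^{1/s}. \tag{16}$$
Given $(x_j,y_j)$, the probability that $\sum_{l\ne1,j}\phi(y_j-x_l)>e^{2s\omega}U(y_j)$ is therefore at most $e^{-\omega}$. Apply Markov's inequality to the number of pairs in $\mathcal A$ for which this happens. Whp it is less than the total number of pairs in $\mathcal A$, so some pair in $\mathcal A$ satisfies
$$S(y_j)\le2\vartheta+e^{2s\omega}U(y_j)\le e^{O(\omega)}\vartheta .$$
Its weight is at least $e^{\Psi-O(\omega)}$.

**Step 3: $y_J$ avoids sets that are small under $Q$.** Let $\mathcal B\subset\mathbb R^d$ depend only on $(x_1,z)$. Given $X$, the densities of $y_2,\dots,y_N$ sum to $S_-$, and $w_j\le p(y_j)/S_-(y_j)$. Hence
$$\mathbb E\Big(\sum_{j\ge2}w_j\mathbf 1_{\mathcal B}(y_j)\Big)^m\le\int_{\mathcal B}p^m\,\mathbb ES_-^{1-m}\le e^{\omega+m\Psi}Q(y\in\mathcal B).$$
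The last step uses (16) and Jensen's inequality, which applies because $s(1-m)\le1$. The weight $w_1\lesssim2^{-d/2}$ is negligible, since $2\Psi/d\to V_*>-\log2$. Together with Step 2 and $\omega\ll\epsilon d$, this shows that for any fixed $c>0$,
$$Q(y\in\mathcal B)\le e^{-c\epsilon d}\quad\Longrightarrow\quad\mathbb P(y_J\in\mathcal B)\to0. \tag{17}$$

**Step 4: the new value of $f$.** Let $G(y)=\mathbb Ef\big(\frac{z+y-b}2+\frac\zeta{\sqrt2}\big)$. Its mean under (15) is
$$\bar G=\mathbb Ef\Big(z-(1+q)b+\sqrt{(1+v)/2}\,\zeta\Big).$$
The gradients of $f$ and $G$ at $z+u$ have norm at most $C(\sqrt{\epsilon d}+\epsilon\|u\|)$. The Gaussian Poincaré inequality and the $\mathcal W_2$ bound for (15) show that, under $Q$,
$$G(y)-\bar G=O_{\mathbb P}\big(\sqrt{\epsilon d}+\epsilon^{3/2}d\big)=o_{\mathbb P}(\epsilon d).$$

For a large constant $R$, we have $Q(\|y-z\|>R\sqrt d)\le e^{-cd}$. On the ball $\|y-z\|\le R\sqrt d$, the function $G$ is $C\sqrt{\epsilon d}$-Lipschitz. A Lipschitz extension from this ball has $Q$-median $\bar G+o(\epsilon d)$. Concentration about the median gives, for every fixed $\eta>0$,
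$$Q\big(|G-\bar G|>\eta\epsilon d\ \text{ or }\ \|y-z\|>R\sqrt d\big)\le e^{-c_\eta\epsilon d}.$$
By (17), $\|y_J-z\|\le R\sqrt d$ whp and $G(y_J)=\bar G+o_{\mathbb P}(\epsilon d)$. The last claim of Lemma 1 and the Gaussian Poincaré inequality give $f(x_1')=G(y_J)+o_{\mathbb P}(\epsilon d)$ in the same way.

**Step 5: averaging over $(x_1,z)$.** Put $a=(1+v_*)/2$. We have $(q,v)\to(q_*,v_*)$ and $0\le\Delta f\le\epsilon d$. Also, $\nabla f$ changes by $O(\epsilon\sqrt d)$ over distances $O(\sqrt d)$. Step 4 therefore yields
$$f(x_1')=(f*\phi_a)(z)-(1+q_*)\|\nabla f(x_1)\|^2+o_{\mathbb P}(\epsilon d).$$
The laws $\nu$ of $x_1$ and $\nu_1$ of $z$ have Poincaré constant $O(1/\epsilon)$. So each of the two main terms has variance $O(d)=o(\epsilon^2d^2)$, and we may replace it by its mean.

For bounded $r$, integration by parts in $x_1$ gives
$$\mathbb E\Delta f(x_1+\sqrt r\zeta)=\mathbb E\big\langle\nabla f(x_1+\sqrt r\zeta),\nabla f(x_1)\big\rangle=\mathcal F+O(\epsilon^{3/2}d).$$
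In particular, $\mathcal F=\mathbb E\Delta f(x_1)\in[c_0\epsilon d,\epsilon d]$. Integrating the heat equation over $r\in[0,1+a]$ gives $\mathbb E(f*\phi_a)(z)=\bar f+\frac{1+a}2\mathcal F+o(\epsilon d)$. Hence, in probability,
$$\frac{\bar f-f(x_1')}{\mathcal F}\to1+q_*-\frac{3+v_*}4=(v_*-1)\Big(s_*-\frac14\Big)=\beta .$$

Finally, $x_1'$ lies whp in $\{f\le\bar f-\beta\mathcal F/2\}$. By (1), this set has $\nu$-measure at most $e^{-c\epsilon^2d}\to0$. So the total variation distance tends to one. Undoing the rescaling replaces $\mathcal F$ by $h\mathcal F$. ∎
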